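# The Price of Playing Backward: A Sharp Cancellation Law for Attribution Games on Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients and Layer-wise Relevance Propagation (LRP) are both signed sums over the trajectories of a backward game. We ask whether some other game can follow the gradient without massive cancellation between its trajectories, and answer for fully connected ReLU and linear networks with He-Gaussian weights. Let $n$ be the width, $L$ the depth and $m$ the expected number of open neurons per layer. We allow every game with at most $S^L$ trajectories whose move at a layer depends on that layer's weights, all activations, a random seed, and stored game values. The values are computed one layer at a time, without knowledge of the seed or of the explained output. With $tm^2$ nats of values per layer, the least root-mean-square trajectory mass of a game that returns the gradient exactly grows per layer by the factor

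$$(1+o(1))\,e^{-t}\sqrt{\frac{m}{2\log S}},$$

provided $n\le S\le e^{o(n)}$, $L\gg\log n$, and this factor diverges. If $L=o(n)$ and the values total $o(n^2)$ nats, even constant correlation with the gradient forces cancellation at the rate for $t=0$. A lower bound for exact games also holds around every fixed network of this architecture after Gaussian perturbation of its weights.

## 1 Introduction

Modified backward rules are meant to give more readable explanations than the gradient while still reflecting what the network computes. They often fail at the second goal: their maps can survive randomization of the weights or a change of the explained class (Adebayo et al., 2018; Nie et al., 2018). Sixt et al. (2020) traced this failure, for non-negative rules, to the convergence of matrix products to rank one, and concluded that negative relevance is essential. This leaves open how much of it a rule needs, and whether a better rule could do with less.

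**The space of all backward games.** Zimmermann et al. (2026) provide a setting in which this can be asked of all rules at once. They represent the gradient by a Stopping Game and $\alpha\beta$-LRP by a Routing Game. In both, the map is a difference of two non-negative occupation measures. New rules come from changing the game, for example by tempering policies, adding actions, or making the players risk averse. The authors stress that the network does not single out one game.

Their two games differ greatly in total mass. The Routing Game multiplies it by at most $\alpha+\beta$ per layer. On a dense network of width $n$ at standard initialization, the Stopping Game multiplies it by about $\sqrt n$ per layer, and almost all of it cancels at the input. One may hope for a game with richer states or better informed players that has the accuracy of the Stopping Game and the small mass of the Routing Game.

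**A law for cancellation.** We show that on Gaussian networks this hope fails unless the game is very large. A game has two resources. Its *states* carry information about the explained output toward the input. Its *values* tell each player about the other layers. We determine the optimal growth of the mass in terms of both, including the leading constant. Additional states help only logarithmically. Values have no leading-order effect until they store a constant amount of information per weight.

**Contributions.** *(i)* We determine the asymptotically optimal cancellation rate of exact games on wide He networks, and give a *Codebook Game* that attains it (Theorem 1). *(ii)* For depth $o(n)$ and values of size $o(n^2)$, we extend the lower bound to all games with constant correlation with the gradient (Theorem 2). This yields a barrier for all conservative rules with bounded discounts in this class, including signed ones (Corollary 2). *(iii)* For exact games, we prove a lower bound around arbitrary weights perturbed by Gaussian noise (Theorem 3).

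## 2 Related Work

**Game and trajectory views.** Excitation Backprop (Zhang et al., 2018) reads the $z^+$-rule as a Markov chain. Gaubert and Vlassopoulos (2025) express the forward pass as a game value, and Zimmermann et al. (2026) extend this to gradients and to the $\alpha\beta$-rule of Bach et al. (2015). Xiong et al. (2026) and Gibaru and Nyiri (2026) give measure-theoretic and variational accounts of LRP, and the latter bound the absolute mass of $\alpha\beta$-type rules from above. We prove lower bounds over all games in a general class.

**Limits of attribution.** The closest result is the rank-one theorem of Sixt et al. (2020). It concerns non-negative matrices, and their findings for $\beta>0$ are empirical. Our bounds allow signs, enlarged state spaces, history-dependent policies and stored values. Bilodeau et al. (2024) limit what can be inferred from complete, linear attributions. We limit which attributions a backward game can produce.

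**Sampling and sign problems.** Oktay et al. (2021) observe that sampling paths in a differentiation graph can have variance exponential in depth. Total path mass similarly governs the cost of quasiprobability simulation (Pashayan et al., 2015).

**Communication and mixing.** A loss of order $\sqrt{(\log S)/n}$ from a short message is familiar from the level-one inequality (Talagrand, 1996; Impagliazzo et al., 2014) and from mixing in compact groups (Ellis et al., 2024, Theorem 2.1). Related estimates give communication lower bounds (Klartag and Regev, 2011; Arunachalam et al., 2023). Such estimates are informative for sets of measure at least $e^{-cn}$. Stored values can confine a layer to a set of measure $e^{-\Theta(n^2)}$ or less, and handling this is our main new step. We combine triangular transport (Knothe, 1957; see Rioul, 2017, for its use with entropy) with a determinant potential related to the capacity of Gurvits (2004). Sending the best of many shared random vectors is a known device from communication complexity (see Klartag and Regev, 2011).

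## 3 Backward Games

### 3.1 Networks

Fix an input $a_0=x\in\mathbb R^n\setminus\{0\}$. For $l=1,\dots,L$ let

$$z_l=W_la_{l-1}+b_l,\qquad a_l=D_lz_l,$$

with $W_l\in\mathbb R^{n\times n}$. The gate matrix is $D_l=\operatorname{diag}(\mathbf 1[z_l>0])$ in a ReLU network and $D_l=I$ in a linear network. The *forward pass* is $F=(z_1,\dots,z_L)$. We explain $f=(a_L)_u$, where the target $u$ is uniform on $\{1,\dots,n\}$ and independent of the weights. Its gradient is

$$g=W_1^\top D_1\cdots W_L^\top D_L\,e_u .$$

In a **perturbed network**, $W_l=\bar W_l+\sigma N_l$. The $\bar W_l$ and $b_l$ are arbitrary and fixed, $\sigma>0$, and the $N_l$ are independent standard Gaussian matrices.

A **He network** (He et al., 2015) is the case $\bar W_l=0$, $b_l=0$, $\sigma^2=1/m$. Here $m=n/2$ for ReLU networks and $m=n$ for linear ones.

We write $|y|$ for the Euclidean norm, $\|Y\|=(\mathbb E|Y|^2)^{1/2}$, and

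$$\operatorname{corr}(Y,Y')=\frac{\mathbb E\langle Y,Y'\rangle}{\|Y\|\,\|Y'\|}.$$

He networks satisfy $\|g\|=1$ (Appendix C). We measure faithfulness by agreement with $g$ or with gradient times input, $x\odot g$. For linear networks the latter is also the Shapley value, the integrated gradient and the occlusion score at the zero baseline.

### 3.2 Values and trajectories

**Definition 1 (Value record).** A *record of size $B$* is a function $V$ of the weights with at most $e^B$ possible values, such that for each value $v$

$$\mathbf 1\{V=v\}=\prod_{l=1}^L\chi_{l,v}(W_l,F),\qquad \chi_{l,v}\in\{0,1\}. \tag{1}$$

Condition (1) holds whenever $V$ is a list of entries, each computed from the forward pass, the earlier entries, and the weights of one layer. Backward induction in finite precision has this form. So does any number of sweeps over the layers, in either direction.

**Definition 2 (Backward game).** A *game with branching $S\ge2$* consists of a record $V$, a seed $\omega$ independent of the weights and the target, and at most $S^L$ trajectories $\zeta$. Write $\mathcal C=(F,V,u,\omega)$. Each trajectory has a terminal vector $v_\zeta(\mathcal C)\in\mathbb R^n$ with $|v_\zeta|\le1$, and a real weight

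$$w_\zeta=\prod_{l=1}^Lk_{\zeta,l}(W_l,\mathcal C). \tag{2}$$

The *attribution map* and the *mass* are

$$R=\mathbb E_\omega\sum_\zeta w_\zeta v_\zeta,\qquad \Gamma=\sum_\zeta|w_\zeta|,$$

where we assume $\mathbb E_\omega\Gamma<\infty$ almost surely. The *cancellation* is $\|\Gamma\|/\|R\|$. The game is *exact* if $R=g$ almost surely.

In the games of Zimmermann et al. (2026), $v_\zeta$ is the coordinate vector of the terminal pixel. The weight is the probability of the trajectory times its cumulative discount, signed by the player in turn at the end. In the Routing Game it is also multiplied by $f$. Up to this factor, $R$ is the difference of the two players' occupation measures at the input, and $\Gamma$ is their sum over all pixels.

The functions in (2) are arbitrary and may depend on the whole trajectory. In particular, consider a **finite layered game** with $K\ge2$ states per network layer and the following properties:

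- Its payoffs, discounts and transitions at layer $l$ are functions of $(W_l,F)$.
- Its values are computed by backward induction and stored with $p$ bits per state.
- Its policies at layer $l$ are functions of $(W_l,F)$ and the stored values.
- The target enters only through the starting state.

Such a game satisfies Definition 2, whatever the number of players or the solution concept. Indeed, summing over the moves inside each layer leaves at most $K^L$ sequences of states, and does not increase the mass.

**Table 1.** Games covered by Definition 2.

| Game | Branching $S$ | Record size $B$ |
|---|---|---|
| Stopping Game | $n$ | $0$ |
| Routing Game, any $\alpha,\beta,\varepsilon$ and myopic $\tau$ | $2n$ | $0$ |
| The same with risk aversion or probit gates, moments stored with $p$ bits | $2n$ | $2pnL\log2$ |
| Finite layered game | $K$ | $pKL\log 2$ |

The record may see neither the target nor the seed. With the target it could store the backpropagated gradient. With the seed it could store a random forward tangent, so that averaging over seeds would amount to many forward passes.

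## 4 The Cancellation Law

**Theorem 1 (Sharp rate).** *Consider He networks with $n\to\infty$, $S\ge n$ and $\log S=o(n)$. For $t\ge0$, let $\Gamma^\star$ be the infimum of $\|\Gamma\|$ over exact games with branching $S$ and record size $tm^2L$. Put*

$$\Lambda=e^{-t}\sqrt{\frac{m}{2\log(2S)}} .$$

*Then, uniformly in $L\ge1$ and $t\ge 0$,*

$$\max\{1,(1-o(1))\Lambda\}^L\;\le\;\Gamma^\star\;\le\;5\sqrt n\,\bigl(6+(1+o(1))\Lambda\bigr)^{L-1}.$$

*In particular, $(\Gamma^\star)^{1/L}=(1+o(1))\Lambda$ if $\Lambda\to\infty$ and $L/\log n\to\infty$.*

About $m^2$ weights per layer connect open neurons, so $t$ is the stored information per active weight. For $L\gg\log n$, a bounded growth rate is possible exactly when $t\ge\frac12\log(m/\log S)-O(1)$.

Practical rules do not aim to reproduce the gradient exactly. The next theorem charges the same rate for any constant correlation with it.

**Theorem 2 (Faithfulness requires cancellation).** *There is an absolute constant $n_0$ such that, on He networks with $n\ge n_0$, every game with branching $S$, record size $B$ and $\|\Gamma\|<\infty$ satisfies*

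$$|\mathbb E\langle R,g\rangle|\le\theta^L\|\Gamma\|+\delta\|R\|,$$

*where*

$$\theta=\sqrt{\frac{2\log(2S)}m},\qquad \delta=\sqrt{\frac{6(L+1)}n+\frac{3B}{m^2}} .$$

*Hence, if $L=o(n)$, $B=o(n^2)$ and $\operatorname{corr}(R,g)\ge c>0$, the cancellation is at least $(c-o(1))\,\theta^{-L}$.*

For exact games the weights need not be centered.

**Theorem 3 (Perturbed networks).** *Consider any perturbed network and let $h=\min_l\operatorname{rank}D_l-1$. Every exact game with branching $S$ and record size $B$ satisfies, almost surely on $\{h\ge1\}$,*

$$\mathbb E[\Gamma^2\mid F]^{1/2}\;\ge\;\frac hn\,e^{-B/h^2}\left(\frac{\sigma h}{\sqrt{2\log(2S)}}\right)^{L}.$$

For example, perturb a trained network with $\sigma=\epsilon/\sqrt n$, which is noise of operator norm about $2\epsilon$. Suppose that a constant fraction of each layer is open and that $B=O(n^2L)$. Then the bound grows per layer by a factor of order $\epsilon\sqrt{n/\log S}$.

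### 4.1 A hidden direction

All three lower bounds use a random vector $\xi$ that is correlated with the gradient but almost uncorrelated with every trajectory.

Given the forward pass and the record, the layers are independent but can be far from Gaussian. The record might, for instance, fix a layer up to sign on a large subspace. A single bit then reveals a great deal about that layer. We therefore transport each conditioned layer to a standard Gaussian matrix $Z_l$, and obtain $\xi$ by backpropagating through the $Z_l$. Against these matrices a trajectory loses a factor $\theta$ per layer, whatever the record contains.

It remains to show that $\xi$ is still correlated with $g$. This does not follow from correlations at single layers, because the record can align its information across layers. We track the determinant of the cross-covariance between the two products. The loss in its logarithm at each layer is controlled by the information stored about that layer, and these losses add. Appendix B constructs $\xi$, and Appendix C derives the lower bounds.

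### 4.2 The Codebook Game

The matching game records a quantized copy of each layer, and its trajectories carry a vector. At each layer a trajectory has two kinds of move. It can apply the recorded matrix, which changes the mass by a bounded factor. Or it can apply the residual, of relative size $e^{-t}$, and replace the result by the best aligned of $S-1$ random codewords. The discount that makes this replacement unbiased produces the factor $\sqrt{m/(2\log S)}$. Appendix D gives the construction and its analysis.

## 5 Consequences for Backward Rules

**Corollary 1 (Finite games).** *On He networks with $n\to\infty$ and $L=o(n)$, consider finite layered games with $K$ states per layer and $p$-bit values, where $pKL=o(n^2)$. If $\operatorname{corr}(R,g)\ge c>0$, then the cancellation is at least*

$$(c-o(1))\Bigl(\frac{n}{8\log n}\Bigr)^{L/2}.$$

*Proof.* Apply Theorem 2 with $S=K$ and $B=pKL\log2$. Use $m\ge n/2$, and $2K\le n^2$ for large $n$. ∎

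Say that a game has *discount at most $\kappa$* if $\Gamma\le\kappa^L|f|$. Call it *conservative* if $\sum_iR_i=f$.

**Corollary 2 (Bounded discounts).** *Let $c_x=\sqrt n\,|x|_\infty/|x|$. In the setting of Theorem 2, every conservative game with discount at most $\kappa$ satisfies*

$$|\operatorname{corr}(R,x\odot g)|\le c_x\bigl(\sqrt n\,(\kappa\theta)^L+\delta\bigr).$$

*For fixed $\eta>0$, the right side tends to zero if $c_x=O(1)$, $S=n^{O(1)}$, $B=o(n^2)$, $\kappa\le n^{1/2-\eta}$ and $1/\eta\le L=o(n)$.*

*Proof.* Apply Theorem 2 to the game with terminal vectors $x\odot v_\zeta/|x|_\infty$. This gives

$$|\mathbb E\langle R,x\odot g\rangle|\le|x|_\infty\bigl((\kappa\theta)^L\|f\|+\delta\|R\|\bigr).$$

Conservation gives $\|f\|\le\sqrt n\,\|R\|$, and (10) in Appendix C gives $\|x\odot g\|=|x|/\sqrt n$. For the last claim, $\kappa\theta\le n^{-2\eta/3}$ for large $n$. ∎

**The $\alpha\beta$ family.** On bias-free ReLU networks, the Routing Game with $\varepsilon=0$ has discount at most $\alpha+\beta$ at every myopic temperature. It is conservative if neurons without negative contributions use the $z^+$-rule. On He networks with $\log n\ll L\ll n$ and $c_x=O(1)$, constant correlation with gradient times input therefore requires

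$$\alpha+\beta\ge(1-o(1))\sqrt{\frac{n}{4\log n}} .$$

The same requirement holds for every other conservative choice of routing policies on the same states, with a record of size $o(n^2)$.

**The Stopping Game is nearly optimal.** Its mass is at most $\prod_l\max_j\sum_i|(W_l)_{ji}|$. On He networks these factors are independent and have second moments $O(n)$, so $\|\Gamma\|\le(C\sqrt n)^L$. By Theorem 1, exact games with polynomial branching and $B=O(n^2L)$ improve on this by at most $O(\sqrt{\log n})$ per layer.

**Sampling trajectories.** Suppose that trajectories end at pixels and that one is drawn from a distribution $\pi$. By Cauchy–Schwarz, the unbiased estimator $w_\zeta v_\zeta/\pi_\zeta$ has second moment $\sum_\zeta w_\zeta^2/\pi_\zeta\ge\Gamma^2$. On He networks, the exponential variance noted by Oktay et al. (2021) thus occurs for every exact game in the range $\Lambda\to\infty$ of Theorem 1.

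## 6 Discussion & Conclusion

On wide He networks, the cancellation in the Stopping Game is close to the minimum that the gradient demands. Games of moderate size can reshape their maps in many ways, but they cannot keep both small discounts and correlation with the gradient. This quantifies the need for negative relevance identified by Sixt et al. (2020).

The results have a definite scope. The approximate bound concerns He networks and signed correlation averaged over the ensemble. Trained networks may have structure that a rule with small discounts can exploit, and Theorem 3 constrains only exact games near them. We do not treat attention, convolutions, nonlinear post-processing, or rules that are nonlinear in the incoming relevance, such as Guided Backpropagation. Large mass also does not prevent computing a map by dynamic programming. It means that the map is a very small remainder of the trajectories offered as its explanation.

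# Supplementary Materials

## A Notation and Conventions

Logarithms are natural and all functions are Borel measurable. We write $\operatorname{Ent}$ for differential entropy, $I$ for mutual information, and $\phi,\Phi$ for the standard normal density and distribution function.

Put $D_0=J_0=I_n$ and $J_l=D_lW_lJ_{l-1}$, so that $g=J_L^\top e_u$. Let $\hat a_l=a_l/|a_l|$, with $\hat a_l=0$ if $a_l=0$. Define

$$H_l=\operatorname{range}(D_l)\cap a_l^\perp,\qquad h_l=\dim H_l\ge\operatorname{rank}D_l-1 .$$

Let the columns of $Q_l\in\mathbb R^{n\times h_l}$ be an orthonormal basis of $H_l$, chosen as a function of $F$. Since $a_l$ lies in the range of $D_l$,

$$D_l=Q_lQ_l^\top+\hat a_l\hat a_l^\top. \tag{3}$$

The following conditioning argument is standard; see Bolthausen (2014).

**Lemma 1 (Conditioning on the forward pass).** *In a perturbed network, given $F$, the matrices $W_l$ are independent and the vectors $W_l\hat a_{l-1}$ are determined. The restriction of $W_l$ to $a_{l-1}^\perp$ has the law of the restriction of $\bar W_l+\sigma N$, with $N$ standard Gaussian.*

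*Proof.* Take independent standard Gaussian vectors $\eta_l$ and matrices $N_l'$. Build the network layer by layer with

$$W_l=\bar W_l+\sigma\bigl(\eta_l\hat a_{l-1}^\top+N_l'(I_n-\hat a_{l-1}\hat a_{l-1}^\top)\bigr). \tag{4}$$

Given the earlier layers, the bracket is a standard Gaussian matrix. Hence the weights have the correct joint law. Moreover,

$$z_l=\bar W_la_{l-1}+b_l+\sigma|a_{l-1}|\,\eta_l .$$

So $F$ is a function of the $\eta_l$, and it determines each $\eta_l\hat a_{l-1}^\top$. The $N_l'$ are independent of $F$. ∎

## B The Hidden Direction

### B.1 Transporting a layer to the Gaussian

**Lemma 2 (Gaussian transport).** *Let $Y\in\mathbb R^d$ have a density bounded by a constant multiple of a nondegenerate Gaussian density. There is a standard Gaussian vector $Z$, a function of $Y$, such that $C=\mathbb E[YZ^\top]$ is symmetric positive definite and*

$$\log\det C\ge\operatorname{Ent}(Y)-\tfrac d2\log(2\pi e).$$

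*Proof.* First let $T$ be a real square-integrable variable with density $\varrho$ and distribution function $P$. Then $Z=\Phi^{-1}(P(T))$ is standard normal. Write $T=\int(\mathbf 1\{T>s\}-\mathbf 1\{0>s\})\,ds$ and use $\mathbb EZ=0$. Fubini's theorem gives

$$\mathbb E[TZ]=\int\mathbb E[Z\mathbf 1\{T>s\}]\,ds=\int\phi\bigl(\Phi^{-1}(P(s))\bigr)\,ds\ge\mathbb E\frac{\phi(Z)}{\varrho(T)}. \tag{5}$$

The inequality restricts the integral to $\{\varrho>0\}$.

Now define $Z_i$ by applying this construction to the conditional law of $Y_i$ given $Y_{<i}$. Then $Z_i$ is standard normal and independent of $Y_{<i}$, while $Z_{<i}$ is a function of $Y_{<i}$. Hence $Z$ is standard Gaussian, and $\mathbb E[Y_jZ_i]=0$ for $j<i$. The matrix $C_0=\mathbb E[YZ^\top]$ is therefore triangular. By (5) and Jensen's inequality,

$$(C_0)_{ii}\ge\mathbb E\frac{\phi(Z_i)}{\varrho(Y_i\mid Y_{<i})}\ge\exp\Bigl(\operatorname{Ent}(Y_i\mid Y_{<i})-\tfrac12\log(2\pi e)\Bigr).$$

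All these entropies are finite, because the marginals of $Y$ have bounded densities and finite second moments. The chain rule for entropy gives the determinant bound for $C_0$.

Finally, take the polar decomposition $C_0=CO$, with $C$ positive definite and $O$ orthogonal. Replacing $Z$ by $OZ$ makes the cross-covariance equal to $C$, and $\det C=\det C_0$. ∎

### B.2 A determinant potential

**Lemma 3 (One layer).** *Let $G,Z$ be random $k\times k'$ matrices. Suppose that the $kk'\times kk'$ matrix $C_{(a,i),(b,j)}=\mathbb E[G_{ai}Z_{bj}]$ is symmetric positive definite. For every symmetric positive definite $X\in\mathbb R^{k'\times k'}$, the matrix $X'=\mathbb E[GXZ^\top]$ is symmetric positive definite, and*

$$\frac{\log\det X'}k\ge\frac{\log\det X}{k'}+\log k'+\frac{\log\det C}{kk'}.$$

*Proof.* The matrix $Y=(I_k\otimes X^{1/2})\,C\,(I_k\otimes X^{1/2})$ is symmetric positive definite. So are its $k'$ principal blocks $Y_i=(Y_{(a,i),(b,i)})_{a,b}$. Expanding the product shows that $X'=\sum_iY_i$. Fischer's inequality and concavity of $\log\det$ give

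$$\log\det C+k\log\det X=\log\det Y\le\sum_{i=1}^{k'}\log\det Y_i\le k'\log\det(X'/k').$$

Divide by $kk'$. ∎

### B.3 Trajectories against Gaussian layers

The next lemma is a weighted Gaussian level-one inequality, with the usual entropy proof.

**Lemma 4 (One move).** *Let $Z$ be a standard Gaussian matrix. Let $k$ be a real random variable on the same space with $0<\mathbb Ek^2<\infty$, and put $y=\mathbb Ek^2/(\mathbb E|k|)^2$. Then*

$$|\mathbb E[kZ]|_{\rm op}\le\mathbb E|k|\,\sqrt{2\log(2y)}.$$

*Proof.* Let $\mathbb Q$ have density $|k|/\mathbb E|k|$. By Jensen's inequality, its relative entropy is at most $\log y$. For unit vectors $c,v$, the variable $T=c^\top Zv$ is standard normal under the original law. The Gibbs variational inequality gives, for $s>0$,

$$s\,\mathbb E_{\mathbb Q}|T|\le\log y+\log\mathbb Ee^{s|T|}\le\log(2y)+s^2/2 .$$

Take $s=\sqrt{2\log(2y)}$ and use $|\mathbb E[kT]|\le\mathbb E|k|\cdot\mathbb E_{\mathbb Q}|T|$. ∎

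**Lemma 5 (All trajectories).** *Let $W_1,\dots,W_L$ be independent. Let $Z_l=Z_l(W_l)$ be standard Gaussian matrices of compatible sizes. Take at most $S^L$ weights $w_\zeta=\prod_lk_{\zeta,l}(W_l)$, where $S\ge2$, and suppose that $\Gamma=\sum_\zeta|w_\zeta|$ is square integrable. Then*

$$\sum_\zeta\bigl|\mathbb E[w_\zeta Z_L\cdots Z_1]\bigr|_{\rm op}\le\bigl(2\log(2S)\bigr)^{L/2}\,\|\Gamma\|.$$

*Proof.* Discard weights that vanish almost surely. By independence, every factor of a remaining weight has a positive, finite second moment. Put

$$\mu_\zeta=\mathbb E|w_\zeta|,\qquad \nu_\zeta=\mathbb Ew_\zeta^2,\qquad y_\zeta=\nu_\zeta/\mu_\zeta^2 .$$

These quantities factor over the layers, as does the expectation in the statement. Lemma 4 and the AM–GM inequality give

$$\bigl|\mathbb E[w_\zeta Z_L\cdots Z_1]\bigr|_{\rm op}\le\mu_\zeta\,(2s_\zeta)^{L/2},\qquad s_\zeta=\tfrac1L\log(2^Ly_\zeta).$$

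Let $A=\log(2S)$ and $\eta=1/(2A)<1/2$. From $s\le Ae^{s/A-1}$ we get $s_\zeta^{L/2}\le A^{L/2}(y_\zeta/S^L)^\eta$. It remains to apply Hölder's inequality:

$$\sum_\zeta\mu_\zeta\Bigl(\frac{y_\zeta}{S^L}\Bigr)^\eta=\sum_\zeta\mu_\zeta^{1-2\eta}\,\nu_\zeta^\eta\,(S^{-L})^\eta\le\Bigl(\sum_\zeta\mu_\zeta\Bigr)^{1-2\eta}\Bigl(\sum_\zeta\nu_\zeta\Bigr)^\eta\le\|\Gamma\|.$$

Here we used $\sum_\zeta S^{-L}\le1$, $\sum_\zeta\mu_\zeta\le\|\Gamma\|$ and $\sum_\zeta\nu_\zeta\le\|\Gamma\|^2$. ∎

### B.4 Construction

**Theorem 4 (Hidden direction).** *Consider a perturbed network and a record $V$ of size $B$. Put*

$$h_{\min}=\min_{0\le l\le L}h_l,\qquad q=\frac{\sigma^{2L}}n\prod_{l=0}^Lh_l .$$

*There is a vector $\xi\in\mathbb R^n$, a function of the weights and the target, such that almost surely on $\{h_{\min}\ge1\}$:*

1. $\mathbb E[|\xi|^2\mid F]=q$.
2. $\mathbb E[\langle g,\xi\rangle\mid F]\ge q\,e^{-B/h_{\min}^2}$.
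3. *Every game with record $V$ and branching $S$ satisfies, whenever the right side is finite,*

$$\bigl|\mathbb E[\langle R,\xi\rangle\mid F]\bigr|\le\bigl(\sigma\sqrt{2\log(2S)}\bigr)^L\;\mathbb E[\Gamma^2\mid F]^{1/2}.$$

*Proof.* Fix $F$ with $h_{\min}\ge1$. All probabilities and entropies below are conditional on this $F$. Let

$$G_l=Q_l^\top W_lQ_{l-1}\in\mathbb R^{h_l\times h_{l-1}} .$$

By Lemma 1 these matrices are independent, and their entries are independent Gaussians of variance $\sigma^2$. Independence gives

$$\sum_lI(G_l;V)\le I(G_1,\dots,G_L;V)\le B. \tag{6}$$

Now condition also on a value $V=v$ of positive probability. By (1), the $W_l$ remain independent. The density of each $G_l$ is bounded by a multiple of its former Gaussian density. Apply Lemma 2 to $G_l$, viewed as a vector. We obtain a standard Gaussian matrix $Z_l$ of the same size, a function of $G_l$, whose cross-covariance $C_l$ with $G_l$ satisfies

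$$\log\det C_l\ge h_lh_{l-1}\log\sigma-\Delta_l(v),\qquad \Delta_l(v)=\operatorname{Ent}(G_l)-\operatorname{Ent}(G_l\mid V=v). \tag{7}$$

The construction uses only conditional distribution functions and a polar decomposition, so it is measurable in $F$. Note that $\mathbb E\Delta_l(V)=I(G_l;V)\ge0$. Define

$$\xi=\sigma^L\,Q_0Z_1^\top\cdots Z_L^\top Q_L^\top e_u .$$

**Part 1.** Given $V$, the $Z_l$ are independent standard Gaussian matrices. For fixed $c$ we have $\mathbb E|Z_l^\top c|^2=h_{l-1}|c|^2$. Also $\mathbb E_u|Q_L^\top e_u|^2=h_L/n$. Multiplying gives $q$.

**Part 2.** Define

$$X_l=\mathbb E\bigl[Q_l^\top J_lQ_0\,Z_1^\top\cdots Z_l^\top\bigm|V=v\bigr],\qquad X_0=I_{h_0}.$$

Averaging over the target gives

$$\mathbb E[\langle g,\xi\rangle\mid V=v]=\frac{\sigma^L}n\operatorname{tr}X_L. \tag{8}$$

We have $Q_l^\top D_l=Q_l^\top$ and $J_{l-1}=D_{l-1}J_{l-1}$. By (3),

$$Q_l^\top J_l=G_l\,Q_{l-1}^\top J_{l-1}+(Q_l^\top W_l\hat a_{l-1})\,\hat a_{l-1}^\top J_{l-1}.$$

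The second term contributes nothing to $X_l$. Indeed, $W_l\hat a_{l-1}$ is determined by $F$, and $Z_l$ is centered and independent of the earlier layers. Applying independence to the first term gives

$$X_l=\mathbb E[G_lX_{l-1}Z_l^\top\mid V=v].$$

By Lemma 3 and induction, every $X_l$ is symmetric positive definite. With (7), the same lemma gives

$$\frac{\log\det X_l}{h_l}\ge\frac{\log\det X_{l-1}}{h_{l-1}}+\log(\sigma h_{l-1})-\frac{\Delta_l(v)}{h_lh_{l-1}}.$$

Sum over $l$ and use $\operatorname{tr}X_L\ge h_L(\det X_L)^{1/h_L}$. With (8), this yields

$$\mathbb E[\langle g,\xi\rangle\mid V=v]\ge q\,\exp\Bigl(-\sum_l\frac{\Delta_l(v)}{h_lh_{l-1}}\Bigr). \tag{9}$$

Average (9) over $v$. Jensen's inequality and (6) give Part 2.

**Part 3.** Since $\xi$ does not depend on the seed,

$$\mathbb E\langle R,\xi\rangle=\sigma^L\,\mathbb E\sum_\zeta w_\zeta\;e_u^\top Q_L\,Z_L\cdots Z_1\,Q_0^\top v_\zeta .$$

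Condition on $\mathcal C$. The vectors $Q_L^\top e_u$ and $Q_0^\top v_\zeta$ are then fixed and have norm at most one. The layers have the same law as given $(F,V)$, because $(u,\omega)$ is independent of the weights. Lemma 5 therefore bounds the conditional expectation in absolute value by

$$\bigl(\sigma\sqrt{2\log(2S)}\bigr)^L\,\mathbb E[\Gamma^2\mid\mathcal C]^{1/2}.$$

Average over $\mathcal C$ and apply Jensen's inequality. ∎

## C Lower Bounds

### C.1 Proof of Theorem 3

We may assume $\mathbb E[\Gamma^2\mid F]<\infty$. For an exact game, Parts 2 and 3 of Theorem 4 bound the same quantity. Hence

$$\mathbb E[\Gamma^2\mid F]^{1/2}\ge\frac{h_L}n\,e^{-B/h_{\min}^2}\prod_{l=0}^{L-1}\frac{\sigma h_l}{\sqrt{2\log(2S)}} .$$

The claim follows from $h_l\ge h$. ∎

### C.2 He networks

**Normalization.** In a ReLU network, fix $v\in\mathbb R^n$, condition on the first $l-1$ layers, and put $y=J_{l-1}v$. If $a_{l-1}\ne0$, the symmetry $w\mapsto-w$ of a row of $W_l$ gives

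$$\mathbb E\bigl[\mathbf 1\{\langle w,a_{l-1}\rangle>0\}\langle w,y\rangle^2\bigr]=\frac{|y|^2}{2m}.$$

If $a_{l-1}=0$, then $D_{l-1}=0$ and $y=0$. In both cases $\mathbb E|D_lW_ly|^2=|y|^2$. The same identity is immediate for linear networks. Therefore $\mathbb E|J_Lv|^2=|v|^2$, and

$$\mathbb Eg_i^2=\tfrac1n\,\mathbb E|J_Le_i|^2=\tfrac1n,\qquad\|g\|=1. \tag{10}$$

**Typical widths.** Let $h_*=m-n^{2/3}$, and let $\mathcal E$ be the event $h_{\min}\ge h_*$. For He networks,

$$q=\frac{n-1}n\prod_{l=1}^L\frac{h_l}m .$$

In a ReLU network, given the earlier layers and $a_{l-1}\neq0$, the rank of $D_l$ is $\operatorname{Bin}(n,\frac12)$. By Hoeffding's inequality, $h_l<h_*$ has conditional probability at most $1/n$ for large $n$. So the conditional expectation of $(h_l/m)\mathbf 1\{h_l\ge h_*\}$ lies between $1-1/m-1/n\ge1-3/n$ and $1$. In a linear network $h_l=n-1$ almost surely, and the same bounds hold. Successive conditioning gives

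$$(1-3/n)^{L+1}\le\mathbb E[q\mathbf 1_{\mathcal E}]\le1 .$$

Put $\xi'=\xi$ on $\mathcal E$ and $\xi'=0$ elsewhere, and let

$$\rho=(1-3/n)^{L+1}e^{-B/h_*^2}.$$

The event $\mathcal E$ is determined by $F$, so Theorem 4 gives

$$\|\xi'\|\le1,\qquad\mathbb E\langle g,\xi'\rangle\ge\rho,\qquad|\mathbb E\langle R,\xi'\rangle|\le\theta^L\|\Gamma\|. \tag{11}$$

**Proof of Theorem 2.** By (10) and (11), for large $n$,

$$\|g-\rho\xi'\|^2\le1-\rho^2\le\frac{6(L+1)}n+\frac{2B}{h_*^2}\le\delta^2 .$$

Write $g=\rho\xi'+(g-\rho\xi')$. Apply (11) to the first part and Cauchy–Schwarz to the second. ∎

**Proof of the lower bound in Theorem 1.** An exact game has $\|\Gamma\|\ge\|R\|=1$. This suffices if $t>\log n$, since then $\Lambda<1$.

Otherwise use (11), which gives $\|\Gamma\|\ge\rho\,\theta^{-L}$. Since $m^2/h_*^2=1+O(n^{-1/3})$ and $t\le\log n$, we have $B/h_*^2=(t+o(1))L$. Hence $\rho\,\theta^{-L}\ge((1-o(1))\Lambda)^L$. ∎

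## D The Codebook Game

This appendix proves the upper bound in Theorem 1. We first assume $t\le\log n$. Put $\bar n=\lceil m+n^{2/3}\rceil$ and $r_l=\operatorname{rank}D_l$.

### D.1 The record

We use the following covering theorem of Rogers (1963). There is an absolute constant $c_0$ such that, for $d\ge9$ and $0<r<1$, the unit ball of $\mathbb R^d$ is covered by at most $c_0d^{5/2}r^{-d}$ balls of radius $r$.

**Lemma 6 (Row quantizer).** *For $k\le\bar n$ and $0\le t\le\log n$, there is an odd map $\psi:\mathbb R^k\to\mathbb R^k$ with at most $\exp(tm^2/\bar n)$ values such that*

$$\mathbb E|Y-\psi(Y)|^2\le(1+o(1))\,e^{-2t}\qquad\text{for }Y\sim\mathcal N(0,I_k/m),$$

*uniformly in $k$ and $t$.*

*Proof.* The case $k=0$ is trivial. Define $r$ by

$$3c_0\,\bar n^{5/2}r^{-\bar n}=\exp(tm^2/\bar n).$$

Then $\log r=-t+o(1)$. If $r\ge1$, then $t=o(1)$ and $\psi=0$ suffices.

Otherwise, put $\varrho=(\sqrt{\bar n}+n^{1/4})/\sqrt m=1+o(1)$. Cover the ball of radius $\varrho$ in $\mathbb R^{\bar n}$ by balls of radius $r\varrho$, using Rogers' theorem, and project the centers to $\mathbb R^k$. On $\{|y|\le\varrho,\ y_1>0\}$, let $\psi(y)$ be a nearest projected center. Extend $\psi$ oddly and set it to zero elsewhere. The number of values is within the stated bound.

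Inside the ball, the error is almost surely at most $r\varrho$. Gaussian concentration gives $\mathbb P(|Y|>\varrho)\le e^{-\sqrt n/2}$. By Cauchy–Schwarz, the exterior contributes $o(n^{-2})=o(e^{-2t})$. ∎

If some $a_l=0$, then $g=0$ almost surely and we set all trajectory weights to zero. Otherwise, (3) gives

$$D_lW_lD_{l-1}=\frac{a_la_{l-1}^\top}{|a_{l-1}|^2}+\tilde G_lQ_{l-1}^\top,\qquad\tilde G_l=D_lW_lQ_{l-1}. \tag{12}$$

Given $F$, the $r_l$ open rows of $\tilde G_l$ are independent $\mathcal N(0,I_{h_{l-1}}/m)$ vectors.

Call a layer $l\ge2$ *regular* if $r_l,r_{l-1}\le\bar n$. In a regular layer, obtain $\hat G_l$ by applying $\psi$ to each open row of $\tilde G_l$, and record the indices of the results. In the other layers put $\hat G_l=0$. Each layer contributes at most $tm^2$ to the size of the record, and (1) holds. Write

$$D_lW_lD_{l-1}=K_l+U_l,\qquad U_l=(\tilde G_l-\hat G_l)Q_{l-1}^\top .$$

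The matrix $K_l$ is determined by $F$ and the record of layer $l$.

Given $F$, the rows of $U_l$ are independent. They are centered because $\psi$ is odd. For fixed $c$ it follows that

$$\mathbb E[|U_l^\top c|^2\mid F]^{1/2}\le s_l|c|,\qquad \mathbb E[|K_l^\top c|^2\mid F]^{1/2}\le(A_l+3)|c|. \tag{13}$$

Here $A_l=|a_l|/|a_{l-1}|$. In regular layers $s_l=(1+o(1))e^{-t}$, and otherwise $s_l=\sqrt2$. The second bound follows from (12) and the triangle inequality, since $\mathbb E[|\tilde G_l^\top c|^2\mid F]\le2|c|^2$ and $s_l\le\sqrt2$ for large $n$.

### D.2 The trajectories

The seed consists of independent standard Gaussian vectors $\gamma_{l,j}\in\mathbb R^n$, for $2\le l\le L$ and $1\le j<S$. For independent standard normal variables $T_j$, let

$$\lambda=\mathbb E\max_{j<S}|T_j|=(1+o(1))\sqrt{2\log(2S)} .$$

A trajectory starts at layer $L$ with the vector $c=D_Le_u$. At a layer $l\ge2$ it has $S$ moves. Put $y=U_l^\top c$, and let $j^\star$ be the first index maximizing $|\langle\gamma_{l,j},y\rangle|$.

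- **Move $0$** replaces $c$ by $K_l^\top c$ and has factor $1$.
- **Move $j\ge1$** replaces $c$ by $D_{l-1}\gamma_{l,j}$ and has factor $\mathbf 1\{j=j^\star\}\,\operatorname{sign}\langle\gamma_{l,j},y\rangle\,|y|/\lambda$.

At layer $1$, the trajectory moves to a pixel $i$ with factor $(W_1^\top c)_i$.

There are $nS^{L-1}\le S^L$ trajectories. Along a fixed trajectory, the vector held at layer $l$ lies in the range of $D_l$ and is determined by $\mathcal C$. Each factor is therefore a function of $(W_l,\mathcal C)$, as (2) requires.

**Exactness.** Suppose $y\ne0$, and split each $\gamma_{l,j}$ into its components along $y$ and orthogonal to $y$. The index $j^\star$ and its sign depend only on the former. The latter are centered and independent of the former. Thus

$$\mathbb E_\omega\bigl[\operatorname{sign}\langle\gamma_{l,j^\star},y\rangle\;\gamma_{l,j^\star}\bigr]=\lambda\,y/|y| .$$

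Since $D_{l-1}y=y$, the expected weighted sum of the successor vectors is

$$K_l^\top c+y=D_{l-1}W_l^\top c .$$

This also holds when $y=0$. The seeds of different layers are independent. By induction on $l$, the map generated from layer $l$ with vector $c$ is $J_l^\top c$. Hence $R=g$.

### D.3 The mass

Let $\Gamma_l(c)$ be the total absolute weight of all continuations from layer $l$ with vector $c$. We claim that, for fixed $c$ in the range of $D_l$,

$$\mathbb E[\Gamma_l(c)^2\mid F]^{1/2}\le M_1\cdots M_l\,|c|, \tag{14}$$

where

$$M_1=\sqrt n\,(A_1+3),\qquad M_l=A_l+3+\frac{s_l\sqrt{r_{l-1}+4\log(2S)}}\lambda\quad(l\ge2).$$

**Base case ($l=1$).** We have $\Gamma_1(c)=\sum_i|(W_1^\top c)_i|\le\sqrt n\,|W_1^\top c|$. Now apply (12).

**Inductive step ($l\ge2$).** Only moves $0$ and $j^\star$ carry weight, so

$$\Gamma_l(c)=\Gamma_{l-1}(K_l^\top c)+\frac{|y|}\lambda\,\Gamma_{l-1}(D_{l-1}\gamma_{l,j^\star}).$$

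Given $F$, the function $\Gamma_{l-1}(\cdot)$ is independent of $W_l$ and of the seeds of layer $l$. For $y\ne0$, the splitting used above gives

$$\mathbb E\bigl[|D_{l-1}\gamma_{l,j^\star}|^2\bigm|F,y\bigr]=r_{l-1}-1+\mathbb E\max_{j<S}T_j^2\le r_{l-1}+4\log(2S).$$

The inequality follows from Jensen's inequality and $\mathbb Ee^{T_j^2/4}=\sqrt2$. Minkowski's inequality, the inductive hypothesis and (13) now prove (14).

**Averaging over the forward pass.** In the representation (4), $z_l=|a_{l-1}|\,\eta_l/\sqrt m$. As long as no activation vector vanishes, $A_l$ and $r_l$ are thus fixed functions of $\eta_l$. Use these functions to define $A_l$, $r_l$ and $M_l$ on the whole probability space. The bound $\mathbb E[\Gamma^2\mid F]\le\prod_lM_l^2$ remains valid, because $\Gamma=0$ when an activation vector vanishes.

Each $M_l$ depends only on $(\eta_{l-1},\eta_l)$. So the even-indexed factors are independent, and so are the odd-indexed ones. Cauchy–Schwarz gives

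$$\|\Gamma\|\le\prod_{l=1}^L(\mathbb EM_l^4)^{1/4}.$$

Since $A_l\le|\eta_l|/\sqrt m$, we have $(\mathbb EA_l^4)^{1/4}\le2$ for large $n$. In a regular layer, the last term of $M_l$ is at most $(1+o(1))\Lambda$, because $\log S=o(n)$. In an irregular layer it is at most $\sqrt n$. By Hoeffding's inequality, a layer is irregular with probability at most $2e^{-2n^{1/3}}$. Therefore

$$\|\Gamma\|\le5\sqrt n\,\bigl(5+o(1)+(1+o(1))\Lambda\bigr)^{L-1}.$$

This proves the upper bound for $t\le\log n$. For larger $t$, use the game for $t=\log n$, whose per-layer factor is $5+o(1)\le6$. The proof of Theorem 1 is complete. ∎
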